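\documentclass{llncs}
\usepackage{latexsym}
\usepackage{amsmath,amssymb}

\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\At}{\mathit{At}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\pr}{\vartriangleright}
\def\HT{\mathbf{HT}}
\def\eqdef{\stackrel{\rm def}{=}}
\def\qed{\hfill$\Box$}

\title{Preferences for Nested Ordered Disjunction:\\ a Classification in Here-and-There}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Cabalar showed that ordered disjunction $\times$ is a derived operator of the logic of Here-and-There. This defines answer sets for any nesting of $\times$ with other connectives, but does not say which of them are preferred. We determine when preferences can be extended as well. A \emph{preference semantics} assigns to each formula a strict partial order on its models, respects strong equivalence and substitution of atoms, and makes $F\times G$ prefer $F$. Take any set of propositional derived operators, none of them a classical tautology, freely nested with $\times$ and $\bot$. We prove that, up to strong equivalence, exactly three such languages admit a preference semantics: $\times$ alone, $\times$ with regular disjunction, and $\times$ with the choice disjunction $(F\times G)\wedge(G\times F)$. In all three, an order can be read off Here-and-There satisfaction, with no additional truth value. For ordered and regular disjunction, it is the only preference semantics that extends the usual satisfaction degrees and makes plain disjunctions neutral. Finally, under the Pareto criterion, ordered disjunctions of regular disjunctions are exactly the heads of this language that guarantee a preferred answer set whenever there is an answer set.
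\end{abstract}

\section{Introduction}

A logic program under the answer set semantics~\cite{GL88} often has many solutions, some more desirable than others. \emph{Logic Programs with Ordered Disjunction} (LPODs)~\cite{BNS04} express this with rule heads like $a\times b$, read as ``$a$ if possible, and otherwise $b$.'' Their semantics first produces answer sets and then ranks them by the degrees to which they satisfy the rules. Cabalar~\cite{Cab10} gave a logical account of the first step. If $F\times G$ abbreviates $F\vee(\neg F\wedge G)$ in the logic of \emph{Here-and-There} ($\HT$), the answer sets of an LPOD are its equilibrium models~\cite{Pea97}. As a result, $\times$ can be nested with any other connective, and the formulas obtained can be simplified using strong equivalence~\cite{LPV01}.

The purpose of $\times$, however, lies in the second step. Preferences for richer expressions have been defined by recursion on the syntax~\cite{BBL04}, by rewriting heads that mix $\times$ and $\vee$ into a normal form (\emph{disjunctive} LPODs, or DLPODs~\cite{KLOP08}), and by moving to a four-valued logic~\cite{CRT21}. None of these works tells us how far the characterisation in $\HT$ can itself be carried. Which connectives can be nested with $\times$ so that every formula expresses a preference, and strongly equivalent formulas express the same one? And what is that preference?

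We answer both questions. We ask only that preferences be strict partial orders, that they respect strong equivalence and substitution of atoms, and that $F\times G$ prefer $F$. Our main theorem covers every set of propositional derived operators, finite or infinite, that contains no classical tautology. Exactly three of the languages they generate with $\times$ and $\bot$ meet the requirements. One is $\times$ alone. Another is the language of DLPOD heads, which is thus maximal. The third is a dual of the second. In particular, conjunction, negation and implication cannot be freely nested with $\times$. In the three languages a single definition works: $F$ prefers $I$ to $J$ when
\[
\tuple{I,I\cup J}\models F\qquad\mbox{and}\qquad\tuple{J,I\cup J}\not\models F .
\]
For DLPOD heads there is no other possibility, provided that we keep the degrees of~\cite{BNS04} and that a plain regular disjunction expresses no preference. The proof of the main theorem views the arguments of an operator as voters, and borrows ideas of Gibbard~\cite{Gib14} and of Aizerman and Malishevski~\cite{AM81} from the theory of choice.

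Section~\ref{sec:prel} recalls $\HT$ and states the requirements on preferences. Section~\ref{sec:terms} studies the three languages and gives them a normal form of quadratic size. Section~\ref{sec:main} proves that there are no others. Section~\ref{sec:dlpod} proves uniqueness, passes from heads to programs and discusses related approaches. Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}

Formulas are built from a countably infinite set of atoms $\Sigma$ with $\bot,\wedge,\vee,\rightarrow$. We write $\neg F$ for $F\rightarrow\bot$, $\top$ for $\neg\bot$, and $\At(F)$ for the set of atoms in $F$. A \emph{model} of $F$ is a set $T\subseteq\Sigma$ that satisfies it classically, written $T\models F$. For $H\subseteq T\subseteq\Sigma$, the pair $\tuple{H,T}$ satisfies an atom $p$ if $p\in H$, never satisfies $\bot$, and treats $\wedge$ and $\vee$ as usual. It satisfies $F\rightarrow G$ if $T\models F\rightarrow G$ and, in addition, $\tuple{H,T}\not\models F$ or $\tuple{H,T}\models G$. Recall that $\tuple{H,T}\models F$ implies $T\models F$, and that the latter amounts to $\tuple{T,T}\models F$.

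A model $T$ of a theory is an \emph{answer set} if no $\tuple{H,T}$ with $H\subsetneq T$ satisfies the theory. Formulas $F$ and $G$ are \emph{strongly equivalent}, written $F\equiv_s G$, if they yield the same answer sets when added to any theory. This holds iff they are satisfied by the same pairs $\tuple{H,T}$~\cite{LPV01}.

Let $F'$ result from $F$ by replacing each atom $p$ with a formula $G_p$. An induction on $F$ gives
\begin{equation}\label{f:subst}
\tuple{H,T}\models F'\quad\mbox{iff}\quad
\big\langle\{p:\tuple{H,T}\models G_p\},\{p:T\models G_p\}\big\rangle\models F .
\end{equation}
The notation $F(a,b)$ means that $\At(F)\subseteq\{a,b\}$, and then $F(G,G')$ is the result of substitution. We use it for any number of atoms.

\subsection{Derived operators}

Any formula $R(p_1,\dots,p_k)$ defines a $k$-ary \emph{derived operator}. We call the operator \emph{tautological} if $R$ is a classical tautology. Two derived operators will be central:
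\[
F\times G\eqdef F\vee(\neg F\wedge G),\qquad\qquad F\sqcup G\eqdef(F\times G)\wedge(G\times F).
\]
At a pair $\tuple{H,T}$, the \emph{ordered disjunction} $F\times G$ has the value of $F$ if $T\models F$, and the value of $G$ otherwise. It is associative. We call $\sqcup$ \emph{choice disjunction}, since the answer sets of $a\sqcup b$ are $\{a\}$, $\{b\}$ and $\{a,b\}$. Both operators are classically equivalent to $\vee$.

A \emph{list} is a formula $\ell=p_1\times\dots\times p_n$ where the $p_i$ are atoms; the empty list is $\bot$. An \emph{ordering} of a finite set of atoms is a list of its elements without repetitions. The \emph{degree} $\deg_I(\ell)$ of a model $I$ of $\ell$ is the least $i$ with $p_i\in I$~\cite{BNS04}. A pair $\tuple{H,T}$ satisfies $\ell$ iff $T\models\ell$ and the first atom of $\ell$ that lies in $T$ also lies in $H$. Hence, for models $I$ and $J$ of $\ell$,
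\begin{equation}\label{f:deg}
\tuple{I,I\cup J}\models\ell\quad\mbox{iff}\quad\deg_I(\ell)\leq\deg_J(\ell).
\end{equation}

For a set $\Gamma$ of derived operators, the \emph{language} $\LL(\Gamma)$ consists of the expressions built from atoms and $\bot$ using $\times$ and the operators in $\Gamma$. It is closed under substitution. A language \emph{expresses} $F$ if it contains a formula strongly equivalent to $F$, and two languages are \emph{equivalent} if they express the same formulas. We put
\[
\LL_\times=\LL(\emptyset),\qquad\LL_\vee=\LL(\{\vee\}),\qquad\LL_\sqcup=\LL(\{\sqcup\}).
\]

\subsection{Preference semantics}

An \emph{atomic substitution} is a map $\sigma:\Sigma\rightarrow\Sigma\cup\{\bot\}$. Notice that $I\models F\sigma$ iff $\sigma^{-1}(I)\models F$.

\begin{definition}\label{def:sem}
A \emph{preference semantics} for a language $\LL$ assigns to each $F\in\LL$ an irreflexive and transitive relation $\succ_F$ on the models of $F$ so that, for all $F,G\in\LL$:
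\begin{description}
\item[(P1)] if $F\equiv_s G$, then $\succ_F$ and $\succ_G$ coincide;
\item[(P2)] $I\succ_{F\sigma}J$ iff $\sigma^{-1}(I)\succ_F\sigma^{-1}(J)$, for every atomic substitution $\sigma$;
\item[(P3)] if $I\models F$, $J\not\models F$ and $J\models G$, then $I\succ_{F\times G}J$.\qed
\end{description}
\end{definition}

Condition (P1) makes the strongly equivalent transformations of~\cite{Cab10} safe for preferences. Condition (P2) says that comparing $I$ with $J$ only involves the truth values that the leaves of the formula take in $I$ and in $J$. It holds whenever degrees are computed recursively from those values. Condition (P3) is the intended reading of $\times$. We do not assume that the orders are total, numerical or compositional.

We order all models because any family of models $T\subseteq\At(F)$ is the family of answer sets of $F$ in some context: add $p\vee\neg p$ for each atom of $F$, and remove the unwanted models with constraints.

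\begin{example}\label{ex:and}
The formulas $(a\wedge b)\times a\times b$ and $(a\wedge b)\times b\times a$ are strongly equivalent. By (P3), the first must prefer $\{a\}$ to $\{b\}$ and the second must prefer $\{b\}$ to $\{a\}$. So $\LL(\{\wedge\})$ has no preference semantics.\qed
\end{example}

\section{Ordered Disjunctive Terms}\label{sec:terms}

We call the formulas of $\LL_\vee$ and $\LL_\sqcup$ \emph{$\vee$-terms} and \emph{$\sqcup$-terms}, respectively. Apart from the use of $\bot$, the former are the ordered disjunctive terms of~\cite{KLOP08}. Let $\odot$ stand for $\vee$ or $\sqcup$. The \emph{choice function} of a $\odot$-term is given by $C_\bot(T)=\emptyset$, $C_p(T)=T\cap\{p\}$ and
\[
C_{F\odot G}(T)=C_F(T)\cup C_G(T),\qquad
C_{F\times G}(T)=\begin{cases}C_F(T)&\mbox{if }C_F(T)\neq\emptyset,\\ C_G(T)&\mbox{otherwise.}\end{cases}
\]

\begin{proposition}\label{prop:choice}
For any term $F$, we have $C_F(T)\subseteq T\cap\At(F)$. Moreover, $T\models F$ iff $T$ meets $\At(F)$ iff $C_F(T)\neq\emptyset$. When $T\models F$:
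\begin{enumerate}
\item if $F$ is a $\vee$-term, $\tuple{H,T}\models F$ iff $H$ meets $C_F(T)$;
\item if $F$ is a $\sqcup$-term, $\tuple{H,T}\models F$ iff $C_F(T)\subseteq H$.
\end{enumerate}
\end{proposition}
\begin{proof}
By induction on the term. If $T$ satisfies exactly one of $F$ and $G$, then $F\vee G$, $F\sqcup G$ and $F\times G$ all have the value of that argument at $\tuple{H,T}$. If $T$ satisfies both, they have the values of $F\vee G$, $F\wedge G$ and $F$, respectively. If $T$ satisfies neither, they are false.\qed
\end{proof}

\begin{theorem}[Normal form]\label{th:nf}
Given a $\odot$-term $F$ with $k$ occurrences of $\odot$, one can compute in polynomial time orderings $\ell_1,\dots,\ell_n$ of $\At(F)$, with $1\leq n\leq k+1$, such that $C_F(T)=\bigcup_i C_{\ell_i}(T)$ for all $T$. Consequently,
\[
F\equiv_s\ell_1\vee\dots\vee\ell_n\ \mbox{ for a $\vee$-term},\qquad
F\equiv_s\ell_1\wedge\dots\wedge\ell_n\ \mbox{ for a $\sqcup$-term}.
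\]
\end{theorem}
\begin{proof}
Atoms and $\bot$ are already lists. Suppose that $\alpha_1,\dots,\alpha_m$ serve for $F$ and $\beta_1,\dots,\beta_n$ for $G$.

For $F\odot G$, take the $m+n$ lists $\alpha_i\times\beta_1$ and $\beta_j\times\alpha_1$. If $T$ meets $\At(F)$, the lists of the first group together choose $C_F(T)$. Otherwise $C_F(T)=\emptyset$ and they choose a subset of $C_G(T)$. The second group is symmetric, so the union is $C_F(T)\cup C_G(T)$.

For $F\times G$, pad the shorter sequence by repeating one of its members, and take the $\max(m,n)$ lists $\alpha_i\times\beta_i$. They choose $C_F(T)$ if $T$ meets $\At(F)$, and $C_G(T)$ otherwise.

In each list, keep only the first occurrence of each atom. This does not change what the list chooses. The strong equivalences follow from Proposition~\ref{prop:choice}.\qed
\end{proof}

A disjunction of lists is what~\cite{KLOP08} calls an \emph{ordered disjunctive normal form}. Cabalar observed that one of the rules used there to reach it, the rewriting of $(F\vee G)\times H$ into $(F\times H)\vee(G\times H)$, is not a strong equivalence. He concluded that the normal form is not always available in $\HT$~\cite[Sect.~4.1]{Cab10}. By Theorem~\ref{th:nf} it is always available, and has quadratic size. A sound replacement for the rule is
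\[
(F\vee G)\times H\ \equiv_s\ (F\times G\times H)\vee(G\times F\times H).
\]

If the first element of $B$ in some ordering lies in $A\subseteq B$, it is also the first element of $A$. So Theorem~\ref{th:nf} gives
\begin{equation}\label{f:her}
A\subseteq B\quad\mbox{implies}\quad C_F(B)\cap A\subseteq C_F(A).
\end{equation}

\begin{corollary}
Strong equivalence of two $\vee$-terms, or of two $\sqcup$-terms, is decidable in polynomial time.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:choice}, it suffices to decide whether $C_F(T)\subseteq C_G(T)$ for all $T\subseteq V=\At(F)\cup\At(G)$. Take an atom $q$ in an ordering of the normal form of $F$, and let $U$ be the set of atoms before it. The ordering chooses $q$ from $T$ iff $q\in T\subseteq V\setminus U$. By~\eqref{f:her}, we only need to test $q\in C_G(V\setminus U)$.\qed
\end{proof}

\begin{definition}[$\HT$ order]
For models $I$ and $J$ of any formula $F$, we write $I\pr_F J$ when $\tuple{I,I\cup J}\models F$ and $\tuple{J,I\cup J}\not\models F$.\qed
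\end{definition}

Thus, the options offered by $I$ and $J$ are pooled in the world ``there,'' and we ask which of the two still satisfies $F$ ``here.'' For a $\vee$-term, Proposition~\ref{prop:choice} gives
\begin{equation}\label{f:vee}
I\pr_F J\quad\mbox{iff}\quad C_F(I\cup J)\cap J=\emptyset .
\end{equation}

\begin{proposition}\label{prop:exist}
The $\HT$ order is a preference semantics for $\LL_\vee$ and for $\LL_\sqcup$.
\end{proposition}
\begin{proof}
Irreflexivity and (P1) are immediate, and (P2) follows from~\eqref{f:subst}. For transitivity, apply~\eqref{f:deg} to the normal form. For a $\vee$-term, $I\pr_F J$ iff $\deg_I(\ell_i)<\deg_J(\ell_i)$ for all $i$. For a $\sqcup$-term, $I\pr_F J$ iff $\deg_I(\ell_i)\leq\deg_J(\ell_i)$ for all $i$, with strict inequality for some $i$. Both relations are transitive.

Under the hypotheses of (P3), $J$ is disjoint from $\At(F)$ and $I$ is not. So $C_{F\times G}(I\cup J)=C_F(I\cup J)$ is a nonempty subset of $I\setminus J$, and $I\pr_{F\times G}J$ by Proposition~\ref{prop:choice}.\qed
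\end{proof}

\section{The Languages with a Preference Semantics}\label{sec:main}

In the lemmas of this section, $\LL$ is any language that has a preference semantics $\succ$. We call $F$ \emph{proper} if $F\in\LL$ and $F$ is not a classical tautology. In pairs $\tuple{H,T}$ for $F$ we take $T\subseteq\At(F)$. When a substitution is described on some atoms only, the remaining ones are replaced by $\bot$.

We first determine the classical models of a proper formula.

\begin{lemma}\label{lem:class}
Every proper $F$ is classically equivalent to the disjunction of a set of atoms $S_F\subseteq\At(F)$. Moreover, no pair $\tuple{\emptyset,T}$ satisfies $F$.
\end{lemma}
\begin{proof}
No $G(a,b)\in\LL$ is classically equivalent to $a\wedge b$. Otherwise $(G\times a)\times b$ and $(G\times b)\times a$ would be strongly equivalent: both have the value of $G$ when $T=\{a,b\}$, of $a$ when $T=\{a\}$, and of $b$ when $T=\{b\}$. As in Example~\ref{ex:and}, (P3) would order $\{a\}$ and $\{b\}$ in both directions. We use this fact three times.

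Suppose that $\emptyset\models F$. Take $T\not\models F$, and obtain $N(a)$ from $F$ by sending the atoms of $T$ to $a$. Classically, $N(a)$ is $\neg a$, so $N(N(a)\times N(b))$ is $a\wedge b$. Therefore $\emptyset\not\models F$.

Suppose that $T\models F$ and $T'\not\models F$ for some $T\subset T'$. Obtain $G(a,b)$ by sending $T$ to $a$ and $T'\setminus T$ to $b$. Classically, $D(a,b)=G(a\times b,b)$ is $a\wedge\neg b$, so $D(a,D(a,b))$ is $a\wedge b$. Therefore supersets of models are models.

Suppose that a minimal model has at least two atoms. Sending one of them to $a$ and the others to $b$ again yields $a\wedge b$ classically. So all minimal models are singletons, which proves the first claim.

Finally, suppose that $\tuple{\emptyset,T}\models F$, and obtain $G(a)$ by sending $T$ to $a$. Then $\tuple{\emptyset,\{a\}}\models G$ and $\emptyset\not\models G$, so $G\equiv_s\neg\neg a$. Both $G(a)\times G(b)$ and $G(b)\times G(a)$ are then strongly equivalent to $\neg\neg(a\vee b)$. Once more, (P3) orders $\{a\}$ and $\{b\}$ in both directions.\qed
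\end{proof}

\begin{lemma}\label{lem:pair}
Let $G(a,b)\in\LL$ be classically equivalent to $a\vee b$. Then $G$ is strongly equivalent to $a\times b$, $b\times a$, $a\vee b$ or $a\sqcup b$ according to whether it is satisfied by only the first, only the second, both or neither of the pairs
\[
\tuple{\{a\},\{a,b\}},\qquad\tuple{\{b\},\{a,b\}}.
\]
Furthermore, $\{a\}\succ_G\{b\}$ holds in the first case and in no other.
\end{lemma}
\begin{proof}
Every other pair over $\{a,b\}$ has $H=T$ or $H=\emptyset$. Its value is thus fixed by the hypothesis or by Lemma~\ref{lem:class}, and the first claim follows. In the first two cases, (P1) and (P3) determine the order. In the last two, exchanging $a$ and $b$ gives a strongly equivalent formula. By (P1) and (P2), $\{a\}\succ_G\{b\}$ would then imply $\{b\}\succ_G\{a\}$, which is impossible.\qed
\end{proof}

Let $T$ be a model of a proper $F$. We say that $X\subseteq T$ is \emph{decisive in $T$} if
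\[
\tuple{X,T}\models F\qquad\mbox{and}\qquad\tuple{T\setminus X,T}\not\models F .
\]
The name reflects the following construction, in which the atoms of $F$ vote on three alternatives $a,b,c$. A \emph{profile} gives each $p\in\At(F)$ an ordering $\ell_p$ of some subset of $\{a,b,c\}$, in such a way that $A_x=\{p:x\mbox{ occurs in }\ell_p\}$ is a model of $F$ for each alternative $x$. An atom $p$ \emph{votes for $x$ against $y$} if $x$ occurs in $\ell_p$ and is not preceded by $y$.

\begin{lemma}\label{lem:vote}
Given a profile for a proper $F$, say that $x$ \emph{beats} $y\neq x$ if the set of atoms that vote for $x$ against $y$ is decisive in $A_x\cup A_y$. If $x,y,z$ are distinct, $x$ beats $y$ and $y$ beats $z$, then $x$ beats $z$.
\end{lemma}
\begin{proof}
Let $G\in\LL$ result from $F$ by replacing each $p$ with $\ell_p$. The sets $\{a\}$, $\{b\}$, $\{c\}$ are models of $G$, and $\emptyset$ is not. It suffices to show that $x$ beats $y$ iff $\{x\}\succ_G\{y\}$.

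By (P2), the comparison of $\{x\}$ and $\{y\}$ is unchanged if the third alternative is replaced by $\bot$. The resulting formula $G'(x,y)$ is classically $x\vee y$. Put $T=A_x\cup A_y$, and let $X$ be the set of atoms that vote for $x$ against $y$. Those that vote for $y$ against $x$ form $T\setminus X$. By~\eqref{f:subst}, the values of $G'$ at $\tuple{\{x\},\{x,y\}}$ and $\tuple{\{y\},\{x,y\}}$ are those of $F$ at $\tuple{X,T}$ and $\tuple{T\setminus X,T}$. Now apply Lemma~\ref{lem:pair}.\qed
\end{proof}

The next step is the argument behind Gibbard's oligarchy theorem~\cite{Gib14}.

\begin{lemma}\label{lem:olig}
For each model $T$ of a proper $F$ there is a nonempty $D_F(T)\subseteq T$ such that $X\subseteq T$ is decisive in $T$ iff $D_F(T)\subseteq X$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:class}, $T$ is decisive and $\emptyset$ is not. Let $X$ and $Y$ be decisive, and let $X\cap Y\subseteq Z\subseteq X\cup Y$. Give each $p\in T$ an ordering of $\{a,b,c\}$ in which $a$ precedes $b$ iff $p\in X$, $b$ precedes $c$ iff $p\in Y$, and $a$ precedes $c$ iff $p\in Z$. Such an ordering exists, since the inclusions exclude the two cyclic patterns. Then $a$ beats $b$ and $b$ beats $c$, so $Z$ is decisive by Lemma~\ref{lem:vote}.

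Taking $Y=T$ shows that decisive sets are closed under supersets within $T$. Taking $Z=X\cap Y$ shows that they are closed under intersection. Let $D_F(T)$ be the least one.\qed
\end{proof}

\begin{lemma}\label{lem:type}
One of the following holds simultaneously for all proper $F$, all models $T$ of $F$ and all $H\subseteq T$:
\begin{enumerate}
\item $\tuple{H,T}\models F$ iff $H$ meets $D_F(T)$;
\item $\tuple{H,T}\models F$ iff $D_F(T)\subseteq H$.
\end{enumerate}
If some $D_F(T)$ has more than one element, then $\LL$ expresses $a\vee b$ in the first case and $a\sqcup b$ in the second.
\end{lemma}
\begin{proof}
If $H\supseteq D_F(T)$, then $H$ is decisive and $\tuple{H,T}\models F$. If $H$ misses $D_F(T)$, then $T\setminus H$ is decisive and $\tuple{H,T}\not\models F$. In the remaining situation, say that $H$ \emph{splits} $D_F(T)$. Then neither $H$ nor $T\setminus H$ is decisive, so $F$ has the same value at $\tuple{H,T}$ and at $\tuple{T\setminus H,T}$. Replace the atoms of $H$ by $a\times b$ and those of $T\setminus H$ by $b\times a$. By~\eqref{f:subst} and Lemma~\ref{lem:pair}, the result is strongly equivalent to $a\vee b$ if this common value is true, and to $a\sqcup b$ if it is false.

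It remains to see that $\LL$ cannot express both. If it did, it would contain a proper formula $M(p,q,r)$ strongly equivalent to
\[
(p\sqcup q)\vee(q\sqcup r)\vee(p\sqcup r).
\]
For $T=\{p,q,r\}$ we have $\tuple{H,T}\models M$ iff $|H|\geq2$. So $\{p,q\}$ and $\{q,r\}$ are decisive and $\{q\}$ is not, against Lemma~\ref{lem:olig}. Hence either all splitting sets give the value true, which is case~1, or all give false, which is case~2.\qed
\end{proof}

So far each model has been treated separately. We now relate different models.

\begin{lemma}\label{lem:plott}
Let $A\subseteq B$ be models of a proper $F$, and write $D$ for $D_F$. Then:
\begin{enumerate}
\item $D(B)\cap A\subseteq D(A)$;
\item if $D(B)\subseteq A$, then $D(A)=D(B)$;
\item $D(B)=D(B\cap S_F)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first two items we use profiles in which the atoms of $A$ order all three alternatives, those of $B\setminus A$ have the one-element list $b$, and all others have $\bot$. Thus $a$ and $c$ are compared in $A$, whereas $b$ is compared with either of them in $B$.

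(1) Let $q\in A\setminus D(A)$. Give $c\times b\times a$ to $q$ and $b\times a\times c$ to the rest of $A$. All of $B$ votes for $b$ against $a$, and $A\setminus\{q\}\supseteq D(A)$ votes for $a$ against $c$. By Lemma~\ref{lem:vote}, $b$ beats $c$. The atoms voting for $b$ against $c$ form $B\setminus\{q\}$, so $q\notin D(B)$.

(2) Give $a\times b\times c$ to the atoms of $D(B)$ and $c\times b\times a$ to the rest of $A$. Then $a$ beats $b$ and $b$ beats $c$, so $a$ beats $c$. This says that $D(B)$ is decisive in $A$, that is, $D(A)\subseteq D(B)$. The other inclusion follows from~(1).

(3) The set $B\cap S_F$ is a model, so by~(2) it suffices to prove $D(B)\subseteq S_F$. Let $q\in B\setminus S_F$. Obtain $G(a,b)$ from $F$ by sending $q$ to $b$ and $B\setminus\{q\}$ to $a$. Classically $G$ is $a$, so (P3) gives $\{a\}\succ_{G\times b}\{b\}$. By Lemma~\ref{lem:pair}, $G\times b$ is true at $\tuple{\{a\},\{a,b\}}$ and false at $\tuple{\{b\},\{a,b\}}$. The same holds for $G$, because $\{a,b\}\models G$. By~\eqref{f:subst}, $B\setminus\{q\}$ is decisive in $B$, and so $q\notin D(B)$.\qed
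\end{proof}

Items 1 and 2 characterise the \emph{path independent} choice functions of Plott~\cite{Plo73}. Aizerman and Malishevski~\cite{AM81} showed that these decompose into orderings. We include the short argument.

\begin{lemma}\label{lem:terms}
In case 1 of Lemma~\ref{lem:type}, every proper formula is strongly equivalent to a $\vee$-term, and in case 2 to a $\sqcup$-term. If all the sets $D_F(T)$ of a proper $F$ are singletons, then $F$ is strongly equivalent to a list.
\end{lemma}
\begin{proof}
If $S_F=\emptyset$, then $F\equiv_s\bot$. Otherwise, call an ordering $q_1\times\dots\times q_m$ of $S_F$ \emph{admissible} if $q_i\in D_F(\{q_i,\dots,q_m\})$ for all $i$. Let $A\subseteq S_F$ be nonempty. We claim that $D_F(A)$ is the set of first elements of $A$ in admissible orderings.

If $q_i$ is the first element of $A$, then $A\subseteq\{q_i,\dots,q_m\}$, and $q_i\in D_F(A)$ by Lemma~\ref{lem:plott}(1). Conversely, let $q\in D_F(A)$. We build an admissible ordering from the left, writing $B$ for the set of atoms of $S_F$ not yet placed. As long as $D_F(B)\not\subseteq A$, place an element of $D_F(B)\setminus A$. This stops with $D_F(B)\subseteq A\subseteq B$, and then $q\in D_F(B)$ by Lemma~\ref{lem:plott}(2). Place $q$, and finish by repeatedly placing any element of $D_F(B)$. The claim follows.

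Let $\ell_1,\dots,\ell_n$ be the admissible orderings. By the claim and Lemma~\ref{lem:plott}(3), $D_F(T)=\bigcup_iC_{\ell_i}(T)$ for every model $T$. By Proposition~\ref{prop:choice}, $F\equiv_s\ell_1\vee\dots\vee\ell_n$ in case~1 and $F\equiv_s\ell_1\sqcup\dots\sqcup\ell_n$ in case~2. If every $D_F(T)$ is a singleton, the orderings agree on every two-element set, so $n=1$.\qed
\end{proof}

\begin{theorem}[main theorem]\label{th:main}
Let $\Gamma$ be any set of derived operators, none of them tautological. The following are equivalent:
\begin{enumerate}
\item $\LL(\Gamma)$ has a preference semantics;
\item the $\HT$ order is a preference semantics for $\LL(\Gamma)$;
\item $\LL(\Gamma)$ is equivalent to $\LL_\times$, to $\LL_\vee$ or to $\LL_\sqcup$.
\end{enumerate}
These three languages are pairwise inequivalent.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:exist} shows that 3 implies 2, and 2 trivially implies 1. Assume 1. Each operator of $\Gamma$, applied to distinct atoms, is a proper formula. If all sets $D_F(T)$ are singletons, Lemma~\ref{lem:terms} shows that $\LL(\Gamma)$ is equivalent to $\LL_\times$. Otherwise, by Lemmas~\ref{lem:type} and~\ref{lem:terms}, there is $\odot\in\{\vee,\sqcup\}$ such that $\LL(\Gamma)$ expresses $a\odot b$ and every operator of $\Gamma$ is definable by a $\odot$-term. Then $\LL(\Gamma)$ is equivalent to $\LL_\odot$.

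For the last claim, Proposition~\ref{prop:choice} with $T=\{a,b\}$ shows that $\LL_\sqcup$ does not express $a\vee b$ and that $\LL_\vee$ does not express $a\sqcup b$.\qed
\end{proof}

The lemmas make no assumption on $\Gamma$. So even with tautological operators, a preference semantics forces all formulas that are not classical tautologies to be equivalent to terms of a single kind. We do not classify which tautological operators may be added. The constant $\top$ is one of them: Proposition~\ref{prop:exist} extends to it by treating $\top$ as a fresh atom that belongs to every interpretation.

As a final observation, the limit in Theorem~\ref{th:main} depends on each of the requirements. Without (P3), the empty relation serves for any language. Without (P1), the degrees of~\cite{BBL04} serve for $\LL(\{\wedge,\vee,\neg\})$. If transitivity is weakened to asymmetry, the $\HT$ order serves for $\LL(\{\vee,\sqcup\})$. Without (P2), that language can be given just the comparisons required by (P1) and (P3). These are transitive because, whenever $F\times G\equiv_s F'\times G'$ in it, one of $\At(F)$ and $\At(F')$ contains the other. Indeed, for $p\in\At(F)\setminus\At(F')$ and $q\in\At(F')\setminus\At(F)$, the pair $\tuple{\{p\},\{p,q\}}$ would satisfy only the first formula.

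\section{Disjunctive LPOD}\label{sec:dlpod}

We now concentrate on $\LL_\vee$. In~\cite{KLOP08}, ordered disjunction is meant to express preference and regular disjunction indifference. Accordingly, call a preference semantics for $\LL_\vee$ \emph{faithful} if:
\begin{itemize}
\item for a list $\ell$, $I\succ_\ell J$ iff $\deg_I(\ell)<\deg_J(\ell)$;
\item for a regular disjunction of atoms $F$, the relation $\succ_F$ is empty.
\end{itemize}
Neither condition mentions a term that mixes the two connectives. Still, together they determine the order of every term.

\begin{theorem}[Uniqueness]\label{th:unique}
The $\HT$ order is the only faithful preference semantics for $\LL_\vee$.
\end{theorem}
\begin{proof}
The $\HT$ order is faithful by~\eqref{f:deg} and~\eqref{f:vee}. Let $\succ$ be any faithful preference semantics. The \emph{collapse} of a term $G$ at two models $(I,J)$ is the term $G'$ obtained by sending $I\setminus J$ to $a$, $J\setminus I$ to $b$, $I\cap J$ to $t$, and all other atoms to $\bot$. By (P2), $I\succ_GJ$ iff $\{a,t\}\succ_{G'}\{b,t\}$, and likewise for $\pr$. So it is enough to consider a term $F(a,b,t)$ with models $I=\{a,t\}$ and $J=\{b,t\}$. Put $C=C_F(\{a,b,t\})$, which is nonempty. By~\eqref{f:vee}, we must show that $I\succ_FJ$ iff $C=\{a\}$.

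Suppose first that $C=\{x\}$. Every ordering in the normal form of $F$ then starts with $x$, so $F\equiv_sx\times G$ for a $\vee$-term $G$ in the other two atoms. If $x=a$, (P3) gives $I\succ_FJ$. If $x=b$, it gives $J\succ_FI$, and so $I\not\succ_FJ$. If $x=t$, then $F$ is strongly equivalent either to a list starting with $t$ or to $t\times(a\vee b)$. For the list, $I\not\succ_FJ$ by faithfulness. For the other term, it follows by exchanging $a$ and $b$, as in Lemma~\ref{lem:pair}.

Suppose now that $|C|\geq2$, and assume $I\succ_FJ$ for a contradiction. By~\eqref{f:her} and Proposition~\ref{prop:choice}, each atom of $C$ entails $F$ in $\HT$. Also, every $\vee$-term entails the regular disjunction of its atoms. Therefore
\begin{equation}\label{f:abs}
F\vee G\equiv_sF\quad\mbox{for every $\vee$-term $G$ with }\At(G)\subseteq C .
\end{equation}
We construct a term $E$ with models $I_0,I_1,I_2$. Its collapses at $(I_0,I_1)$ and $(I_1,I_2)$ will be strongly equivalent to $F$ by~\eqref{f:abs}, so that $I_0\succ_EI_1\succ_EI_2$. Its collapse at $(I_0,I_2)$ will be strongly equivalent to a regular disjunction of atoms, so that $I_0\not\succ_EI_2$. This contradicts transitivity.

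If $\{a,b\}\subseteq C$, take $E=F(a_1,b_1,t_1)\vee F(a_2,b_2,t_2)$ and
\[
I_0=\{a_1,t_1\},\qquad I_1=\{b_1,t_1,a_2,t_2\},\qquad I_2=\{b_2,t_2\}.
\]
The three collapses are
\[
F\vee F(b,\bot,b),\qquad F(\bot,a,a)\vee F,\qquad F(a,\bot,a)\vee F(\bot,b,b)\equiv_sa\vee b .
\]

If $C=\{a,t\}$, take $E=F(a,b,t)\vee F(v,u,t)$ and
\[
I_0=\{a,t,u,v\},\qquad I_1=\{b,t,v\},\qquad I_2=\{t,u\}.
\]
The three collapses are
\[
F\vee F(t,a,t),\qquad F(\bot,a,t)\vee F,\qquad F(a,\bot,t)\vee F(a,t,t)\equiv_sa\vee t .
\]
The last equivalence holds because the term contains only $a$ and $t$, and each of them entails it.

If $C=\{b,t\}$, apply the previous case to $F(b,a,t)$ and the converse of $\succ$. This is legitimate, because that case only used (P1), (P2), transitivity and emptiness on regular disjunctions, all of which pass to the converse.\qed
\end{proof}

\begin{example}
The head $\mathit{pub}\times(\mathit{cinema}\vee\mathit{tv})$ of~\cite{KLOP08} prefers the models that contain $\mathit{pub}$ to the others, and makes no further distinction. The head $(a\times b)\vee(c\times d)$ prefers $\{a\}$ to $\{b\}$ and $\{c\}$ to $\{d\}$, but does not compare $\{a\}$ with $\{d\}$. The head $(a\times c)\vee(b\times c)$ prefers $\{a,b\}$ to $\{c\}$, although it prefers neither $\{a\}$ nor $\{b\}$ to $\{c\}$.\qed
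\end{example}

\subsection{Preferred answer sets}

A \emph{DLPOD} is a finite set of rules $F\leftarrow B$, where $F$ is a $\vee$-term and $B$ is a conjunction of literals. As in~\cite{Cab10}, its answer sets are those of the implications $B\rightarrow F$. Bodies have to be treated apart from heads when ranking: the rules $a\times b\leftarrow\neg a$ and $b\leftarrow\neg a$ are strongly equivalent, yet in~\cite{BNS04} only the first prefers $\{a\}$ to $\{b\}$.

We keep the convention that a rule with a false body is satisfied in the best possible way. For a model $I$ of $r=(F\leftarrow B)$, let $I^r$ be $I$ if $I\models B$, and $\At(F)$ otherwise. The rule \emph{prefers} $I$ to $J$ if $I^r\pr_FJ^r$. Constraints, where $F\equiv_s\bot$, prefer nothing. For answer sets, we write $I>J$ if some rule prefers $I$ to $J$ and no rule prefers $J$ to $I$. An answer set $J$ is \emph{preferred} if there is no answer set $I>J$. By~\eqref{f:deg}, on LPODs this is exactly the Pareto criterion of~\cite{BNS04}.

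Call a term \emph{layered} if it has the form $(\bigvee A_1)\times\dots\times(\bigvee A_k)$ for sets of atoms $A_1,\dots,A_k$, with $k\geq0$.

\begin{theorem}\label{th:layer}
If every head of a DLPOD is strongly equivalent to a layered term, then $>$ is a strict partial order, and so there is a preferred answer set whenever there is an answer set. If a $\vee$-term $F$ is not strongly equivalent to a layered term, then some DLPOD made of normal rules, constraints and three renamed copies of the fact $F$ has answer sets but no preferred one.
\end{theorem}
\begin{proof}
A layered term chooses $T\cap A_i$ from $T$, where $i$ is the first layer that meets $T$. By~\eqref{f:vee}, it compares models by that index. So $>$ is the componentwise order on vectors of integers, and the first claim follows.

For the second claim, we first show that $F$ has models $X,Y,Z$ with $X\pr_FZ$ but with neither $X\pr_FY$ nor $Y\pr_FZ$. Suppose not. Then $\pr_F$ is a strict weak order, so $\At(F)$ splits into classes $A_1,\dots,A_k$ such that $\{p\}\pr_F\{q\}$ iff $p$ is in an earlier class than $q$. Let $T\subseteq\At(F)$ be nonempty, and let $A_i$ be the first class that meets it. For $p\in T\cap A_i$ and $q\in T\setminus A_i$ we have $q\notin C_F(\{p,q\})$, and so $q\notin C_F(T)$ by~\eqref{f:her}. Thus $C_F(T)\subseteq T\cap A_i$. If some $q\in T\cap A_i$ were outside $C_F(T)$, then for any $p\in C_F(T)$ the models $T,\{p\},\{q\}$ would be a triple of the excluded kind. Hence $C_F(T)=T\cap A_i$. By Proposition~\ref{prop:choice}, $F$ is then strongly equivalent to a layered term, a contradiction.

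Take such $X,Y,Z\subseteq\At(F)$. By transitivity, $Y$ is incomparable with both $X$ and $Z$. Let $F_0,F_1,F_2$ be copies of $F$ on disjoint atoms, with corresponding models $X_i,Y_i,Z_i$. With indices modulo~3, put
\[
W_i=X_i\cup Y_{i+1}\cup Z_{i+2}.
\]
Using fresh atoms $s_0,s_1,s_2$, the program contains, for each $i$, the rules
\[
F_i,\qquad s_i\leftarrow\neg s_{i+1}\wedge\neg s_{i+2},\qquad p\leftarrow s_i,\qquad\bot\leftarrow s_i\wedge q,
\]
where $p$ ranges over $W_i$ and $q$ over the other atoms of the three copies. The sets $W_i$ are distinct, so the models over the atoms of the program are the three sets $I_i=W_i\cup\{s_i\}$. Each is an answer set, because the normal rules derive all its atoms.

Now $F_i$ prefers $I_i$ to $I_{i+1}$, as it compares $X$ with $Z$. The copy $F_{i+1}$ compares $Y$ with $X$, and $F_{i+2}$ compares $Z$ with $Y$, so both are neutral. Normal rules and constraints are always neutral. Hence $I_0>I_1>I_2>I_0$.\qed
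\end{proof}

The cycle persists under any criterion that extends $>$. As for complexity, arbitrary nesting costs no more than having unmixed heads of both kinds in one program.

\begin{proposition}
Deciding whether an atom belongs to some preferred answer set of a DLPOD is $\Sigma_3^p$-complete. Hardness holds even if no head mixes $\times$ and $\vee$.
\end{proposition}
\begin{proof}
Being an answer set is in coNP, and $>$ is decidable in polynomial time. This gives membership. For hardness we use the saturation technique of~\cite{EG95}. Take $\exists E\,\forall X\,\exists Y\varphi$ with $\varphi$ in conjunctive normal form. Let $g$ and $w$ be fresh, and let the atom $\bar v$ represent the literal $\neg v$. For all $e\in E$, $x\in X$, $y\in Y$ and $v\in E\cup X\cup\{g\}$, take the rules
\[
\begin{array}{c}
e\times\bar e,\qquad\bar e\times e,\qquad g\times\bar g,\qquad x\vee\bar x,\qquad\bot\leftarrow v\wedge\bar v,\\[3pt]
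y\vee\bar y,\qquad y\leftarrow w,\qquad\bar y\leftarrow w,\qquad w\leftarrow\bar g,\qquad\bot\leftarrow\neg w .
\end{array}
\]
For each clause, add a rule that derives $w$ from the atoms representing the complements of its literals.

A model contains $w$ and all atoms $y,\bar y$, and encodes an assignment to $E\cup X\cup\{g\}$. A smaller world ``here'' must omit $w$. It exists iff $g$ is true and $\varphi$ is satisfiable under that assignment. So the answer sets correspond to the assignments that make $g$ false or $\varphi$ unsatisfiable. Those that differ on $E$ are incomparable. Among those that agree on $E$, we have $I>J$ iff $g\in I$ and $\bar g\in J$. Therefore $\bar g$ is in a preferred answer set iff the quantified formula is true.\qed
\end{proof}

\subsection{Comparison}

Qualitative Choice Logic~\cite{BBL04} assigns degrees to arbitrary nestings of $\times$ with the classical connectives, and nested preferences in logic programs are studied in~\cite{CN11}. By Theorem~\ref{th:main}, an order for so rich a language that satisfies (P2) and (P3) must separate some strongly equivalent formulas. K\"arger et al.~\cite{KLOP08} chose a syntax that turns out to be maximal, and gave a $\Sigma^p_3$ upper bound for their semantics. That semantics differs from the one considered here already in its answer sets~\cite{Cab10}.

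Charalambidis, Rondogiannis and Troumpoukis~\cite{CRT21} characterise preferred answer sets in a four-valued logic. They deliberately depart from the rankings of~\cite{BNS04}, and compare three-valued answer sets of a whole program, so their proposal falls outside Definition~\ref{def:sem}. For disjunctive programs they restrict heads to layered terms, on the grounds that these have a clear preferential reading. Theorem~\ref{th:layer} arrives at the same class for an independent, formal reason. The works~\cite{FTW08,CNR22} fix a notion of preferred answer set and characterise the strong equivalence it induces. We have gone in the opposite direction, from the equivalence to the preferences.

Outside logic programming, the closest result we know is due to Andr\'eka, Ryan and Schobbens~\cite{ARS02}. They show that operators combining \emph{given} preference relations, under conditions in the style of Arrow's, are generated by priority and by intersection. This resembles $\LL_\sqcup$. In our setting the operators are arbitrary truth functions of $\HT$ and no preferences are given in advance; even the fact that the operators are classical disjunctions has to be derived. The connection between words and path independent choice functions is developed in~\cite{DK05}. Choice functions also describe free algebras of partial functions with the override operation~\cite{JS21}, which behaves like $\times$. Finally, \eqref{f:vee} is the analogue, for choice functions, of a well-known lifting of a strict order from elements to sets~\cite{Hal97}.

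\section{Conclusions}\label{sec:conc}

The definition of ordered disjunction in $\HT$ carries information about preferences as well as about answer sets. We have found how far this information reaches. Among the propositional languages generated by $\times$, $\bot$ and non-tautological derived operators, exactly three have a preference semantics. The heads of disjunctive LPODs form one of the two maximal ones. Their faithful semantics is unique, and is given by satisfaction in $\HT$. Under the Pareto criterion, layered heads are precisely those for which preferred answer sets are guaranteed to exist in every consistent program.

It remains open which tautological operators can be added, and which languages appear if transitivity is weakened to acyclicity. Programs with variables are also left for future work.

\begin{thebibliography}{10}

\bibitem{AM81}
M.~A. Aizerman and A.~V. Malishevski.
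\newblock General theory of best variants choice: some aspects.
\newblock {\em IEEE Transactions on Automatic Control}, 26(5):1030--1040, 1981.

\bibitem{ARS02}
H.~Andr\'eka, M.~Ryan, and P.-Y. Schobbens.
\newblock Operators and laws for combining preference relations.
\newblock {\em Journal of Logic and Computation}, 12(1):13--53, 2002.

\bibitem{BBL04}
G.~Brewka, S.~Benferhat, and D.~Le~Berre.
\newblock Qualitative choice logic.
\newblock {\em Artificial Intelligence}, 157:203--237, 2004.

\bibitem{BNS04}
G.~Brewka, I.~Niemel\"a, and T.~Syrj\"anen.
\newblock Logic programs with ordered disjunction.
\newblock {\em Computational Intelligence}, 20(2):335--357, 2004.

\bibitem{Cab10}
P.~Cabalar.
\newblock A logical characterisation of ordered disjunction.
\newblock arXiv:1011.4833, 2010.

\bibitem{CNR22}
A.~Charalambidis, C.~Nomikos, and P.~Rondogiannis.
\newblock Strong equivalence of logic programs with ordered disjunction: a logical perspective.
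\newblock arXiv:2205.04882, 2022.

\bibitem{CRT21}
A.~Charalambidis, P.~Rondogiannis, and A.~Troumpoukis.
\newblock A logical characterization of the preferred models of logic programs with ordered disjunction.
\newblock arXiv:2108.03369, 2021.

\bibitem{CN11}
R.~Confalonieri and J.~C. Nieves.
\newblock Nested preferences in answer set programming.
\newblock {\em Fundamenta Informaticae}, 113(1):19--39, 2011.

\bibitem{DK05}
V.~Danilov and G.~Koshevoy.
\newblock Mathematics of {P}lott choice functions.
\newblock {\em Mathematical Social Sciences}, 49(3):245--272, 2005.

\bibitem{EG95}
T.~Eiter and G.~Gottlob.
\newblock On the computational cost of disjunctive logic programming: propositional case.
\newblock {\em Annals of Mathematics and Artificial Intelligence}, 15:289--323, 1995.

\bibitem{FTW08}
W.~Faber, H.~Tompits, and S.~Woltran.
\newblock Notions of strong equivalence for logic programs with ordered disjunction.
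\newblock In {\em Proc. of KR'08}, pages 433--443, 2008.

\bibitem{GL88}
M.~Gelfond and V.~Lifschitz.
\newblock The stable model semantics for logic programming.
\newblock In {\em Proc. of the 5th Intl. Conf. on Logic Programming}, pages 1070--1080, 1988.

\bibitem{Gib14}
A.~Gibbard.
\newblock Intransitive social indifference and the {A}rrow dilemma.
\newblock {\em Review of Economic Design}, 18(1):3--10, 2014. Manuscript of 1969.

\bibitem{Hal97}
J.~Y. Halpern.
\newblock Defining relative likelihood in partially-ordered preferential structures.
\newblock {\em Journal of Artificial Intelligence Research}, 7:1--24, 1997.

\bibitem{JS21}
M.~Jackson and T.~Stokes.
\newblock Override and update.
\newblock arXiv:1907.08336, 2019.

\bibitem{KLOP08}
P.~K\"arger, N.~Lopes, D.~Olmedilla, and A.~Polleres.
\newblock Towards logic programs with ordered and unordered disjunction.
\newblock In {\em Workshop on Answer Set Programming and Other Computing Paradigms (ASPOCP 2008)}, 2008.

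\bibitem{LPV01}
V.~Lifschitz, D.~Pearce, and A.~Valverde.
\newblock Strongly equivalent logic programs.
\newblock {\em ACM Transactions on Computational Logic}, 2:526--541, 2001.

\bibitem{Pea97}
D.~Pearce.
\newblock A new logical characterisation of stable models and answer sets.
\newblock In {\em Proc. of NMELP'96}, LNAI 1216. Springer, 1997.

\bibitem{Plo73}
C.~R. Plott.
\newblock Path independence, rationality, and social choice.
\newblock {\em Econometrica}, 41(6):1075--1091, 1973.

\end{thebibliography}
\end{document}
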